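# Total unimodularity and the polynomial time threshold for Quantified Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Quantified Linear Program (QLP) is a system of linear inequalities whose real variables are quantified, existentially or universally, over given intervals. Subramani (2003) stated that QLPs with a totally unimodular (TUM) constraint matrix are decidable in polynomial time. We show, without any complexity assumption, that this statement is false, and we replace it by a sharp one based on the sign-pattern index of the matrix. QLPs of index at most $1$ are decidable in polynomial time, for all rational coefficients and all quantifier strings. For every fixed $\varepsilon>0$, QLPs of index at most $1+\varepsilon$ with unrestricted alternation are `EXPTIME`-complete, even for incidence matrices of directed graphs of maximum degree three. We also settle Subramani's question on QLPs with at most two existential variables per constraint. With unrestricted alternation they are `PSPACE`-complete, even for TUM matrices. Finally, every fixed set of permitted coefficient vectors, with arbitrary right-hand sides, ranges and quantifier strings, gives a problem that is in `P` or is `EXPTIME`-complete.

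## 1 Introduction

Quantified Linear Programming was studied by Subramani [Sub03] as a language for real-time scheduling, where decisions alternate with the observation of uncertain quantities. The main result of that paper (Lemma 6.3) asserts that total unimodularity of the constraint matrix suffices for polynomial time decidability. The paper also asks which other constraint structures are tractable, and what happens when each constraint has at most two existential variables.

That main result cannot be strengthened as it stands, because it is false. We determine the true complexity of the TUM case and prove a correct sufficient condition, which is best possible in two precise senses. Our results, in which the number of alternations is unrestricted, are the following:

1. A polynomial time algorithm for QLPs whose matrix has index at most $1$ (Definition 2.2, Theorem 6.1). The class includes Horn systems and systems with two variables per inequality, with arbitrary rational coefficients.
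2. `EXPTIME`-completeness for TUM matrices, already for incidence matrices of maximum degree three and index at most $1+\varepsilon$, for any fixed $\varepsilon>0$ (Theorem 6.2). Since `P` ≠ `EXPTIME`, no polynomial time algorithm exists for them.
3. A classification by the number of existential variables allowed per constraint. One gives `P`, two give `PSPACE`-completeness, and three give `EXPTIME`-completeness. Both lower bounds hold for TUM matrices (Theorem 7.1).
4. A necessary and sufficient condition for polynomial time decidability when the rows come from a fixed set of coefficient vectors, and right-hand sides and ranges are arbitrary (Theorem 7.2).

Section §2 fixes the definitions. Section §3 discusses earlier work and locates the error in [Sub03]. The algorithm appears in Section §4 and is proved correct in Section §5. Section §6 bounds its running time and then treats TUM matrices. Section §7 contains the two classifications, and Section §8 lists open problems.

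## 2 Problem Statement

A QLP is a query

$$\mathbf G:\quad Q_1z_1\in[l_1,u_1]\ \ Q_2z_2\in[l_2,u_2]\ \ldots\ Q_nz_n\in[l_n,u_n]\qquad Az\le b, \tag{1}$$

where

- each $Q_j$ is $\exists$ or $\forall$;
- $A$ is a rational $m\times n$ matrix and $b$ is a rational vector;
- the bounds $l_j\le u_j$ are rational.

Our upper bounds also allow infinite ranges for existential variables. Our lower bounds use finite ranges only. An equation stands for two inequalities, and reductions are polynomial time many-one reductions.

**Definition 2.1** *A matrix is TUM if all its square submatrices have determinant $0$ or $\pm1$. An incidence matrix has one $+1$, one $-1$ and no other non-zero entry in each column. Its rows are the vertices, and its columns the arcs, of a directed graph.*

We use the following standard facts [Sch87, Chapter 19]. A $\{0,\pm1\}$-matrix with at most one $+1$ and at most one $-1$ per column is TUM. The property is preserved by transposing, by negating or duplicating a row or column, and by appending a zero or unit row or column.

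In [Sub03] the quantifiers alternate strictly, and the existential variables are non-negative and have their ranges written as rows. That form is reached from (1) by adding zero columns and unit rows and by translating variables. These steps preserve total unimodularity.

**Definition 2.2** ([BCHS94, KM12]) *For $\alpha\in[0,1]^n$, the weight of row $i$ of $A$ is*

$$\sum_{j:\,A_{ij}>0}\alpha_j+\sum_{j:\,A_{ij}<0}(1-\alpha_j).$$

*The index $\eta(A)$ is the minimum over $\alpha$ of the largest row weight.*

The index and an optimal $\alpha$ can be computed by linear programming.

### 2.1 Strategies and Scenarios

Query (1) is a game in which two players assign the variables in order. The existential player wins if $Az\le b$ holds at the end.

The existential variables that precede all universal variables are the *opening variables*. Let $W(\mathbf G)$ be the set of their assignments, within range, from which the existential player can win. Thus $\mathbf G$ is true if and only if $W(\mathbf G)\neq\emptyset$.

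A *scenario* gives each universal variable an end point of its range. The linear program $LP(\mathbf G)$ has one copy of each existential variable $z_j$ for each choice of end points for the universal variables preceding $z_j$. For every scenario, it imposes $Az\le b$ and the ranges on the corresponding copies. The next lemma is well known; see for instance [ELMW11].

**Lemma 2.1** *Restricting the universal player to end points does not change $W(\mathbf G)$. Hence $W(\mathbf G)$ is the projection of the feasible set of $LP(\mathbf G)$ onto the opening variables, and QLPs are decidable in* `EXPTIME`.

**Proof:** Let $C_j$ be the set of $(z_1,\ldots,z_j)$ that satisfy the query with its first $j$ quantifiers removed. The set $C_n$ is convex. We obtain $C_{j-1}$ from $C_j$ either by restricting $z_j$ to its range and projecting, or by intersecting slices. So every $C_j$ is convex, and a universal statement holds on its range as soon as it holds at the end points.

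A feasible point of $LP(\mathbf G)$ is exactly the table of a strategy that wins against end point moves. This program has exponential size, and linear programming is in `P`. □

**Definition 2.3** *To reduce $\mathbf G$, do the following in each row. Replace every universal variable that is quantified after all the existential variables of that row by the end point that maximizes the left-hand side. The core of $\mathbf G$ is the resulting matrix without the columns of the opening variables.*

The copies that occur in a row of $LP(\mathbf G)$ do not depend on the variables replaced in that row. So reducing changes neither the feasible set of $LP(\mathbf G)$ nor $W(\mathbf G)$. The index of the core is at most $\eta(A)$.

## 3 Motivation and Related Work

Gerber, Pugh and Saksena [GPS95] gave a polynomial time elimination procedure for scheduling QLPs with difference constraints between the start and finish times of ordered tasks. The extension to all TUM matrices in [Sub03] rests on Lemma 6.1 of that paper, which claims that Fourier-Motzkin elimination preserves total unimodularity. Consider

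$$a+x\le0,\qquad a+x+c\le0,\qquad -x-c\le0,\qquad -x\le0 .$$

Up to row signs, the matrix has consecutive ones in the column order $(a,x,c)$, so it is TUM. Eliminating $x$ produces the irredundant rows $a-c\le0$ and $a+c\le0$, whose determinant is $2$. Theorem 6.2 shows that no other algorithm can rescue the polynomial time claim.

The `PSPACE` upper bound for all QLPs in [Sub03, Theorem 5.2] has a separate gap. Its proof shows that moves can be taken rational, but does not bound their length. The correctness of the elimination procedure is unaffected. So are the results that $\exists^*\forall^*$ programs (**E**-QLPs) are in `P` and that $\forall^*\exists^*$ programs (**F**-QLPs) are `coNP`-complete.

Later work showed that the problem is in `P` when universal variables range over all of $\mathbb R$ [RESW14], and that quantified linear implications are `PSPACE`-hard [ERSW14]. Continuous two-stage robust linear programming with a fixed polyhedral uncertainty set is `coNP`-complete [PKGH26].

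The index is due to Boros, Crama, Hammer and Saks [BCHS94] for satisfiability, and to Kimura and Makino [KM12] for integer linear systems. Both papers find a threshold at $1$ for unquantified discrete problems. Our algorithm carries Chen's collapsibility method [Che08] from finite domains to real intervals, using different operations on different variables. Theorem 7.2 is an analogue of Schaefer's dichotomy [Sch78].

The new step in the `EXPTIME` lower bound is Lemma 6.2, which encodes any $\{0,\pm1\}$-system over a cube in an incidence matrix. It uses the correspondence between quadratic Boolean functions and cuts [Ham65]. Cut conditions also underlie the `coNP`-hardness of robust network design [COSS07].

Lemmas 6.3–6.5 supply a hard starting problem from known techniques: the stack encoding of Siegelmann and Sontag [SS95], complementary slackness, and the path doubling of Stockmeyer and Meyer [SM73]. The closest earlier results are the `EXPTIME`-completeness of iterating piecewise linear maps [BKN+19] and of binary bounds on the run length of linear constraint loops [ZZG26].

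The first step of Lemma 7.2 is in the spirit of the `PSPACE` lower bounds for extended quantified Horn formulas [KKF95] and conditional temporal networks [CR16]. Its last step adapts a switch used for negative cycle problems [AP85, KBB+08].

## 4 The Pairwise Scenario Algorithm

For a set $F$ of universal variables, let $\mathbf G_F$ be the QLP in which the range of every universal variable outside $F$ is shrunk to its upper end point. If $|F|\le2$, then $\mathbf G_F$ has at most four scenarios. After choosing the signs of the variables, the algorithm looks only at these small programs.

**Function** QLP-PAIRS($\mathbf G$), for $\mathbf G$ with a core of index at most $1$

1. Reduce $\mathbf G$.
2. Find $\alpha$ for which every row of the core has weight at most $1$.
3. For each core column $j$ with $\alpha_j>1/2$, negate the variable $z_j$ and its range, and replace $\alpha_j$ by $1-\alpha_j$.
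4. Write down $LP(\mathbf G_F)$ for every set $F$ of at most two universal variables.
5. Join these programs, sharing the opening variables and no others.
6. Return **true** if and only if the joint program is feasible.

*Algorithm 4.1: Deciding QLPs whose core has index at most 1*

*Example (1):* The rows with left-hand sides $2z_1+3z_2-z_3$, $\ z_2+z_3+5z_4-z_5$, $\ z_4+z_5$ and $-z_4-7z_5$ all have weight $1$ for $\alpha=(0,0,0,\frac12,\frac12)$. The algorithm applies to them under every quantifier string.

*Example (2):* Consider $\forall y_1\,\forall y_2\,\exists x:\ 1-y_2\le x\le y_1$, with all ranges $[0,1]$ and $\alpha\equiv\frac12$. The query is false, although $\mathbf G_F$ is true whenever $|F|\le1$. So Step 4 needs pairs.

## 5 Correctness

In this section $\mathbf G$ is the program obtained after Step 3, which has the same set $W(\mathbf G)$ as the input. Fix values for the opening variables and move them to the right-hand side. The system becomes $A'z\le b'$, where $A'$ is the core. Put

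$$H=\{j:\alpha_j<\tfrac12\},\qquad T=\{j:\alpha_j=\tfrac12\}.$$

For three vectors, let $\varphi(z^1,z^2,z^3)$ take the minimum in each coordinate of $H$ and the median in each coordinate of $T$.

**Lemma 5.1** *If $z^1,z^2,z^3$ satisfy $A'z\le b'$ and the ranges, then so does $z=\varphi(z^1,z^2,z^3)$.*

**Proof:** Each $z_j$ is one of $z^1_j,z^2_j,z^3_j$, so the ranges hold. Consider a row $a\cdot z\le\beta$. A negative entry in $H$ contributes more than $\frac12$ to its weight, and a non-zero entry in $T$ contributes exactly $\frac12$. This leaves two cases.

1. The row has exactly one negative entry $a_h$ in $H$, and no non-zero entry in $T$. Choose $r$ with $z_h=z^r_h$. For every other $j\in H$ we have $a_j\ge0$ and $z_j\le z_j^r$. Hence $a\cdot z\le a\cdot z^r\le\beta$.

2. The row has no negative entry in $H$, and at most two non-zero entries in $T$. For each $j\in T$, the inequality $a_jz_j\le a_jz^r_j$ holds for at least two of the three indices $r$. So a single $r$ serves all non-zero entries in $T$. For $j\in H$ this inequality holds for every $r$. Again $a\cdot z\le a\cdot z^r\le\beta$. □

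**Lemma 5.2** $W(\mathbf G)=\bigcap_{|F|\le2}W(\mathbf G_F)$.

**Proof:** Shrinking universal ranges only helps the existential player, which gives one inclusion.

For the other, fix an opening in the intersection. We show by induction on $|F|$ that it lies in $W(\mathbf G_F)$ for every $F$. Let $|F|\ge3$, and pick distinct $y_1,y_2,y_3\in F$. By induction, the existential player has a winning strategy from this opening in each game $\mathbf G_{F\setminus\{y_r\}}$.

To play $\mathbf G_F$, she simulates these three games. She passes each universal move to game $r$ unchanged, except that there $y_r$ receives its upper end point. At an existential variable she obtains three answers. She plays their minimum if the variable is in $H$, and their median if it is in $T$. This uses only moves already made.

For each universal variable, at least two simulated values equal the actual move, and the third is no smaller. So their minimum and their median both equal the actual move. The actual play is therefore $\varphi$ of the three simulated plays. These are all won, so Lemma 5.1 shows that the actual play is won.

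Taking $F$ to be the set of all universal variables finishes the proof. □

**Theorem 5.1** *If the core of $\mathbf G$ has index at most $1$, then the joint program of Algorithm 4.1 projects onto $W(\mathbf G)$. In particular, the algorithm decides $\mathbf G$.*

**Proof:** By Lemma 2.1 the projection is $\bigcap_{|F|\le2}W(\mathbf G_F)$. Apply Lemma 5.2. □

## 6 Analysis

**Theorem 6.1** *QLPs whose core has index at most $1$, and in particular QLPs with $\eta(A)\le1$, are decidable in polynomial time. For these programs, a linear function can also be optimized over $W(\mathbf G)$ in polynomial time.*

**Proof:** Step 2 is a linear program. The joint program consists of $O(n^2)$ copies of the constraint system, with end points substituted for the universal variables. So it has polynomial size, and Theorem 5.1 gives both claims. □

**Remark 6.1** The core of an **E**-QLP is zero. Hence Theorem 6.1 contains Theorem 7.1 of [Sub03].

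We now turn to TUM matrices. We first show that two extra quantifier blocks allow an incidence matrix to express any $\{0,\pm1\}$-system over a cube.

Let $V$ be a finite set, and let $f$ be a polynomial of degree at most two on $\{0,1\}^V$ with $f(0)=0$. Since $s_v^2=s_v$ and $2s_us_v=s_u+s_v-|s_u-s_v|$, we can write

$$f(s)=\beta\cdot s+\sum_{\{u,v\}}c_{uv}\,|s_u-s_v|. \tag{2}$$

For each pair with $c_{uv}\ne0$, create an arc between $u$ and $v$ carrying a variable of range $[-|c_{uv}|,|c_{uv}|]$. Let $t$ be the vector of the variables with $c_{uv}<0$, and $w$ the vector of those with $c_{uv}>0$. Let $N_-$ and $N_+$ be the incidence matrices of these two sets of arcs.

**Lemma 6.1** *For every $d\in\mathbb R^V$, the statement*

$$\forall t\ \exists w:\quad d+N_-t+N_+w\le\beta \tag{3}$$

*holds if and only if $d\cdot s\le f(s)$ for all $s\in\{0,1\}^V$.*

**Proof:** Gale's theorem [Gal57] states that, for $e\in\mathbb R^V$, some $w$ within range satisfies $e+N_+w\le0$ if and only if

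$$e\cdot s\le\sum_{c_{uv}>0}c_{uv}|s_u-s_v|\qquad\text{for all } s\in\{0,1\}^V.$$

Apply this with $e=d-\beta+N_-t$, and exchange the universal quantifiers on $t$ and $s$. For fixed $s$, the maximum of $s\cdot N_-t$ is $\sum_{c_{uv}<0}|c_{uv}|\,|s_u-s_v|$. By (2), the resulting inequality is $d\cdot s\le f(s)$. □

**Remark 6.2** Lemma 6.1 already makes **F**-QLPs `coNP`-hard for incidence matrices. Given a graph $(\{1,\ldots,\nu\},E)$ and an integer $k\ge1$, take $d=0$ and

$$f(s)=s_0\Big(k-1-\sum_{i=1}^{\nu}s_i\Big)+\nu\sum_{ij\in E}s_is_j.$$

Then (3) fails exactly when the graph has an independent set of size $k$.

**Lemma 6.2** *Let $\mathbf G$ have the constraints $Bz\le b$, with $B\in\{0,\pm1\}^{m\times n}$ and $b\in\{0,\pm1\}^m$, and let all its ranges be $[-1,1]$. An equivalent QLP whose matrix is an incidence matrix can be built in polynomial time. Its quantifier string is that of $\mathbf G$, followed by one universal and one existential block. Its numbers are integers of magnitude polynomial in $m+n$.*

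**Proof:** Let $V$ have one vertex for each row of $B$, and two vertices $j^+,j^-$ for each column $j$. Regard $z_j$ as an arc, by putting $d_{j^+}=z_j$ and $d_{j^-}=-z_j$. Put $d=0$ on the row vertices.

For $s\in\{0,1\}^V$, let $a\in\{0,1\}^m$ be its restriction to the row vertices, and let $\sigma_j=s_{j^+}-s_{j^-}$. Then $d\cdot s=\sigma\cdot z$. Choose

$$f(s)=a\cdot b+\|\sigma-B^Ta\|_2^2 .$$

The coefficients of $f$ are polynomially bounded integers, and those of the mixed terms are even. So $\beta$ and $c$ in (2) are polynomially bounded integers.

As a system in $(z,t,w)$, (3) has an incidence matrix. By Lemma 6.1, statement (3) is equivalent to

$$\sigma\cdot z\le a\cdot b+\|\sigma-B^Ta\|_2^2\qquad\text{for all }\sigma\in\{0,\pm1\}^n,\ a\in\{0,1\}^m. \tag{4}$$

Taking $a$ to be the $i$-th unit vector and $\sigma$ the $i$-th row of $B$ shows that (4) implies $Bz\le b$. Conversely, suppose that $Bz\le b$ and $z\in[-1,1]^n$. Since $\sigma-B^Ta$ is integral,

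$$\sigma\cdot z=a\cdot Bz+(\sigma-B^Ta)\cdot z\le a\cdot b+\|\sigma-B^Ta\|_1\le a\cdot b+\|\sigma-B^Ta\|_2^2 .$$

Thus (3) can replace $Bz\le b$ under the quantifiers of $\mathbf G$. □

The next three lemmas provide hard inputs for Lemma 6.2. We write $x^+=\max(x,0)$, coordinatewise for vectors.

**Lemma 6.3** *The following problem is* `EXPTIME`*-hard. The input consists of a rational $D\times D$ matrix $M$ whose columns have $\ell_1$-norm at most $\frac14$, a rational vector $g^0\ge0$ with $\|g^0\|_1\le1$, and an integer $N$ in unary. With $g^t=(Mg^{t-1})^+$, decide whether the first coordinate of $g^{2^N}$ is zero.*

**Proof:** Fix a deterministic machine with two binary stacks that decides an `EXPTIME`-complete language within $2^{N-2}$ steps, where $N$ is polynomial in the input length. Its halting states loop. It has one rule $\tau$ for each combination of a control state and an observation of each stack (empty, top $0$, or top $1$).

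Encode a stack $a_1a_2\ldots a_k$, read from the top, by $x=\sum_i(2a_i+1)4^{-i}$. For the three observations, $x$ lies in $\{0\}$, $[\frac14,\frac12)$ and $[\frac34,1)$ respectively. So the indicator of "non-empty" is $(4x)^+-(4x-1)^+$, and that of "top $1$" is $(4x-2)^+-(4x-3)^+$.

Rule $\tau$ changes the code of stack $i$ by a map $\psi_{\tau i}$ from the list

$$x,\qquad (x+1)/4,\qquad (x+3)/4,\qquad 4x-1,\qquad 4x-3.$$

Each of these maps is at most $3$ on $[0,1]$.

One step is computed by four layers of non-negative numbers. Each layer also holds the constant $1$.

- Layer 0 holds the indicators of the control states and the codes $x_1,x_2$.
- Layer 1 holds a copy of layer 0 and the numbers $(4x_i-j)^+$ for $0\le j\le3$.
- Layer 2 holds $x_1,x_2$ and the rule indicators $e_\tau=(\iota_0+\iota_1+\iota_2-2)^+$. Here $\iota_0,\iota_1,\iota_2$ indicate the state and the two observations required by $\tau$.
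- Layer 3 holds the $e_\tau$ and the numbers $(\psi_{\tau i}(x_i)+3e_\tau-3)^+$. Such a number is the new code of stack $i$ if $\tau$ applies, and $0$ otherwise.

The next layer 0 consists of sums of entries of layer 3. Thus each layer is the positive part of a linear function of the preceding one.

Arrange the four linear maps in a block-cyclic matrix $M$. Let $g^0$ hold the initial layer 0 and zeros elsewhere, and let the first coordinate be the indicator of the rejecting state. Then $g^{4j}$ holds the configuration after $j$ steps. So the first coordinate of $g^{2^N}$ is zero exactly when the machine accepts.

Finally, scale $M$ and $g^0$ by positive constants to meet the norm bounds. This multiplies each $g^t$ by a positive number. □

Given such an instance, put $K=2^N$. Consider points $w=(v,q,h)$ of the cube $C=[0,2]^D\times[0,2]^D\times[0,2]$. Define two linear systems in a pair of points $w$ and $w'=(v',q',h')$:

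$$R(w,w'):\quad v'\ge Mv,\qquad q\le\mathbf 1+M^Tq',\qquad h'=h+\mathbf 1\cdot v';$$

$$E(w,w'):\quad v=g^0,\qquad h=0,\qquad q'=0,\qquad h'=q\cdot Mg^0,\qquad v'_1=0 .$$

**Lemma 6.4** *The first coordinate of $g^K$ is zero if and only if there are $w^0,\ldots,w^K\in C$ that satisfy $E(w^0,w^K)$ and $R(w^{t-1},w^t)$ for $1\le t\le K$.*

**Proof:** Consider an $R$-path in $C$ with $v^0=g^0$, $h^0=0$ and $q^K=0$. Put $r^t=\mathbf 1+M^Tq^t-q^{t-1}\ge0$. Then

$$\mathbf 1\cdot v^t=r^t\cdot v^t+q^{t-1}\cdot(v^t-Mv^{t-1})+\big(q^{t-1}\cdot Mv^{t-1}-q^t\cdot Mv^t\big).$$

Summing over $t$ gives

$$h^K-q^0\cdot Mg^0=\sum_{t=1}^K\Big(r^t\cdot v^t+q^{t-1}\cdot(v^t-Mv^{t-1})\Big). \tag{5}$$

All vectors in the products on the right are non-negative. Also, every coordinate of $\mathbf 1+M^Tq$ lies in $[\frac12,\frac32]$ when $q\in[0,2]^D$.

Suppose that $E(w^0,w^K)$ holds. Then every product on the right of (5) vanishes. Since $r^t_i+q^{t-1}_i\ge\frac12$, each coordinate satisfies $v^t_i=0$ or $v^t_i=(Mv^{t-1})_i$. Together with $v^t\ge0$ and $v^t\ge Mv^{t-1}$, this gives $v^t=(Mv^{t-1})^+$. Hence $v^K=g^K$, and its first coordinate is zero.

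Conversely, suppose that $g^K_1=0$. Take $v^t=g^t$ and $h^t=\sum_{j=1}^t\mathbf 1\cdot g^j$. These lie within range because $\|g^t\|_1\le4^{-t}$. Starting from $q^K=0$, put $q^{t-1}_i=(\mathbf 1+M^Tq^t)_i$ if $g^t_i>0$, and $q^{t-1}_i=0$ otherwise. This defines an $R$-path in $C$ for which the right side of (5) is zero. So $E(w^0,w^K)$ holds. □

**Lemma 6.5** *Deciding QLPs that satisfy the hypotheses of Lemma 6.2 is* `EXPTIME`*-hard.*

**Proof:** Begin the quantifier string with $\exists w_N,w'_N\in C$. For $i=N,\ldots,1$, append

$$\exists c_i\in C\ \ \forall y_i\in[0,2]\ \ \exists w_{i-1},w'_{i-1}\in C .$$

Impose $E(w_N,w_N')$, $R(w_0,w_0')$ and, for each $i$, the linear constraints

$$\|(w_{i-1},w'_{i-1})-(w_i,c_i)\|_\infty\le y_i,\qquad \|(w_{i-1},w'_{i-1})-(c_i,w_i')\|_\infty\le2-y_i .$$

By Lemma 2.1 we may assume $y_i\in\{0,2\}$. The move $y_i=0$ forces the next pair to be $(w_i,c_i)$, and the move $y_i=2$ forces it to be $(c_i,w'_i)$. In each case the other constraint is vacuous.

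By induction on $i$, the existential player can meet the remaining constraints from $(w_i,w'_i)$ exactly when an $R$-path of length $2^i$ in $C$ leads from $w_i$ to $w_i'$. By Lemma 6.4, the QLP decides the problem of Lemma 6.3.

It remains to normalize the numbers. Translate all ranges to $[-1,1]$. All variables added below are existential, have range $[-1,1]$, and are quantified last.

Add a variable $o$ with the row $-o\le-1$, and use it to make all other rows homogeneous. Clear their denominators, and divide them by a power $2^L$ exceeding the magnitude of every coefficient. Up to sign, each coefficient is now a sum of distinct numbers $2^{-i}$ with $1\le i\le L$, and $L$ is polynomially bounded.

For each variable $z=z^{(0)}$ and each $1\le i\le L$, add two variables satisfying

$$z^{(i)}=\hat z^{(i)},\qquad z^{(i)}+\hat z^{(i)}=z^{(i-1)}.$$

Then $z^{(i)}=2^{-i}z$, and every homogeneous row can be written in these variables with coefficients in $\{0,\pm1\}$. □

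**Theorem 6.2** *Fix $\varepsilon>0$. Deciding QLPs with a TUM matrix and unrestricted alternation is* `EXPTIME`*-complete. This remains true when all of the following hold:*

1. *$A$ is the incidence matrix of a directed graph of maximum degree three;*
2. *$\eta(A)\le1+\varepsilon$;*
3. *all right-hand sides and end points are integers of polynomially bounded magnitude.*

**Proof:** Membership follows from Lemma 2.1. Lemmas 6.5 and 6.2 give hardness for incidence matrices with property 3. Two further changes are needed. Both add existential variables that are quantified last.

*Splitting vertices.* Consider a row $e_1+\cdots+e_k\le\beta$ with $k>3$, where each $e_i$ is a signed variable. Replace it by

$$e_1-p_1\le0,\qquad p_{i-1}+e_i-p_i\le0\quad(1<i<k),\qquad p_{k-1}+e_k\le\beta .$$

Give the $p_i$ polynomially bounded integer ranges that contain all the partial sums. The new rows add up to the old one. If the old row holds, the partial sums satisfy the new rows. The result is an incidence matrix with at most three non-zero entries per row.

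*Subdividing arcs.* Let $L=\lceil1/\varepsilon\rceil$. For each variable $z=z^0$, add $z^1,\ldots,z^L$ with the same range, and add the *subdivision rows* $z^i-z^{i-1}\le0$. In the old row that contains $-z$, replace this term by $-z^L$. The new rows imply the old ones because $z^L\le z$. The converse follows by taking $z^i=z$. Properties 1 and 3 now hold.

Set $\alpha(z^i)=i/L$. In an old row, all positive entries have $\alpha=0$ and all negative entries have $\alpha=1$, so its weight is $0$. Each subdivision row has weight $1+1/L$. This gives property 2. □

**Corollary 6.1** *No polynomial time algorithm decides all QLPs with a TUM matrix. For fixed $\gamma$, the QLPs with $\eta(A)\le\gamma$ are decidable in polynomial time if and only if $\gamma\le1$. The* `PSPACE` *bound of [Sub03, Theorem 5.2] holds, even for TUM matrices, only if* `PSPACE` = `EXPTIME`.

**Proof:** Combine Theorems 6.1 and 6.2 with `P` ≠ `EXPTIME`, which follows from the time hierarchy theorem [Pap94]. □

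## 7 A taxonomy of QLPs

We classify QLPs first by the number of existential variables in a row, and then by the coefficients that a row may have.

**Definition 7.1** *QLP($r$) consists of the QLPs with at most $r$ existential variables in each row. Universal variables and alternations are not restricted.*

**Lemma 7.1** *QLP(1) is in* `P`*, and QLP(2) is in* `PSPACE`.

**Proof:** Reduce an instance of QLP(1) as in Definition 2.3. Each row then either has no variable, or bounds one existential variable by an affine function of earlier universal variables. Count the finite ends of its range as bounds too. The query is true exactly when the rows without variables hold and, for each existential variable, every lower bound is at most every upper bound in all scenarios. Each such test maximizes an affine function over a box, which takes polynomial time.

For QLP(2) we use a theorem of Lueker, Megiddo and Ramachandran [LMR90]. It states that feasibility of a rational system of weak inequalities, with at most two variables in each, is decidable on a Turing machine in space polylogarithmic in the input length.

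The program $LP(\mathbf G)$ is such a system. It has exponential length, and each of its bits can be computed from $\mathbf G$ in polynomial space. Running their algorithm, and recomputing input bits on demand, takes polynomial space. □

**Lemma 7.2** *QLP(2) is* `PSPACE`*-hard, even for TUM matrices with at most three non-zero entries per row.*

**Proof:** Unless stated otherwise, existential variables range over $[0,1]$ and universal variables over $[-1,1]$. A *literal* is an expression $1+y$ or $1-y$ with $y$ universal. Literals are non-negative, and in a scenario they equal $0$ or $2$. So in a scenario, a row

$$x-x'\le\lambda_1+\cdots+\lambda_p$$

with literals $\lambda_i$ says $x\le x'$ if all its literals vanish, and is vacuous otherwise.

Such a row can be *split* into the rows $x_{i-1}-x_i\le\lambda_i$. Here $x_0=x$, $x_p=x'$, and the other $x_i$ are new existential variables quantified last. The new rows add up to the old one. If the old row holds, the values $x_i=\min(1,\,x'+\lambda_{i+1}+\cdots+\lambda_p)$ satisfy the new rows.

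*Step 1: Encoding a formula.* Let $\Phi=Q_1\xi_1\ldots Q_n\xi_n\,\psi$ be a quantified Boolean formula with $\psi$ in disjunctive normal form. Deciding whether $\Phi$ is false is `PSPACE`-complete [SM73]. Use the quantifier string

$$\exists s_1,t_1,c_1\ \forall y_1\ \ldots\ \exists s_n,t_n,c_n\ \forall y_n\ \exists s_{n+1},t_{n+1},$$

where $y_i=1$ stands for $\xi_i$ true and $y_i=-1$ for $\xi_i$ false.

If $Q_i=\exists$, the rows of level $i$ are $s_i\le s_{i+1}$ and $t_{i+1}\le t_i$. If $Q_i=\forall$, they are

$$s_i-s_{i+1}\le1+y_i,\qquad t_{i+1}-c_i\le1+y_i,$$

$$c_i-s_{i+1}\le1-y_i,\qquad t_{i+1}-t_i\le1-y_i .$$

Level $n+1$ has one row for each term of $\psi$. This row bounds $s_{n+1}-t_{n+1}$ by a sum of literals, with $1-y_j$ for each $\xi_j$ and $1+y_j$ for each $\neg\xi_j$ in the term.

Fix $s_i,t_i$ and $y_1,\ldots,y_{i-1}\in\{\pm1\}$. We claim that the existential player can satisfy the levels $i,\ldots,n+1$ if and only if $s_i\le t_i$ or the residual formula is false. This is immediate for $i=n+1$. We proceed by downward induction.

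1. Let $Q_i=\exists$. If $s_i\le t_i$, she wins by copying the pair to the next level. If $s_i>t_i$, then $s_{i+1}>t_{i+1}$ is forced, and copying is still legal. So she wins exactly when both branches are false.

2. Let $Q_i=\forall$. By the same argument, she wins the branch $y_i=-1$ exactly when it is false or $s_i\le c_i$. She wins the branch $y_i=1$ exactly when it is false or $c_i\le t_i$. If both branches are true, a suitable $c_i$ exists exactly when $s_i\le t_i$. If the first is false she takes $c_i=0$, and if the second is false she takes $c_i=1$.

Now restrict the ranges so that $s_1=1$ and $t_1=0$. The QLP is then true if and only if $\Phi$ is false. Split every row that has more than one literal.

*Step 2: Making each literal occur at most once.* Suppose that a literal $\lambda$ occurs in the rows $x_r-x'_r\le\lambda$ for $1\le r\le p$, with $p\ge2$. Append universal variables $\theta_{rk}$ for all ordered pairs $r\ne k$, followed by existential variables $h,h'$. Put

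$$S_r=\sum_{k\ne r}(1+\theta_{rk}),\qquad S'_r=\sum_{k\ne r}(1-\theta_{kr}).$$

Replace the $p$ rows by

$$x_r-h\le S_r,\qquad h-h'\le\lambda,\qquad h'-x'_r\le S'_r\qquad(1\le r\le p). \tag{6}$$

For any $r$, the universal player can make $S_r=S'_r=0$. So the statement $\forall\theta\,\exists h,h'\,(6)$ implies the old rows.

Conversely, assume the old rows, and let $\theta$ be arbitrary. Take

$$h=\max\big(0,\max_r(x_r-S_r)\big),\qquad h'=\min\big(1,\min_r(x'_r+S'_r)\big).$$

Both values lie in $[0,1]$, and only $h-h'\le\lambda$ needs checking. It holds if $h=0$ or $h'=1$. Otherwise $h-h'=x_r-x'_k-S_r-S'_k$ for some $r,k$. If $r=k$, this is at most $\lambda$ by the old row. If $r\ne k$, it is negative, because $S_r+S'_k\ge(1+\theta_{rk})+(1-\theta_{rk})=2$.

Do this for every repeated literal from Step 1, and split the new rows. Every literal, including each $1\pm\theta_{rk}$, now occurs at most once.

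*Step 3: Reaching total unimodularity.* After adding rows on new existential variables where necessary, each universal variable $y$ occurs in exactly two rows,

$$x-x'\le1+y,\qquad v-v'\le1-y .$$

Add existential variables $g,g'\in[0,2]$, quantified last, and replace these two rows by

$$g-g'=y,\qquad x-g\le0,\qquad g'-x'\le1,\qquad v-g'\le0,\qquad g-v'\le1 . \tag{7}$$

Adding the appropriate rows of (7) recovers the old rows. Conversely, given the old rows, take $g=\max(x,v+y)$ and $g'=\max(x-y,v)$. These values lie in $[0,2]$. They satisfy (7), since $v-x'\le1$ and $x-v'\le1$ hold by the ranges.

Write each equation as a single row for the moment. The existential columns then form the transpose of an incidence matrix, and each universal column is a signed unit column. This matrix is TUM, and it stays so when the negatives of the equation rows are appended. Each row has two existential variables and at most one universal variable. □

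**Theorem 7.1** *QLP(1) is in* `P`*, QLP(2) is* `PSPACE`*-complete, and QLP($r$) is* `EXPTIME`*-complete for every $r\ge3$. The same holds when the matrix is required to be TUM.*

**Proof:** Combine Lemmas 2.1, 7.1 and 7.2 with Theorem 6.2. □

**Definition 7.2** *Let $\Gamma$ be a fixed set of rational vectors without zero entries. QLP[$\Gamma$] consists of the QLPs in which the non-zero entries of each row, in some order, form a member of $\Gamma$. Right-hand sides, ranges and quantifier strings are arbitrary.*

**Theorem 7.2** *QLP[$\Gamma$] is decidable in polynomial time if at least one of the following holds:*

1. *every member of $\Gamma$ has at most two entries;*
2. *every member of $\Gamma$ has at most one negative entry;*
3. *every member of $\Gamma$ has at most one positive entry.*

*Otherwise it is* `EXPTIME`*-complete. In that case, if all entries in $\Gamma$ are $\pm1$, it is* `EXPTIME`*-complete even for TUM matrices.*

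**Proof:** In the three listed cases, apply Theorem 6.1 with $\alpha\equiv\frac12$, $\alpha\equiv0$ and $\alpha\equiv1$ respectively.

Suppose that none of them holds. Unwanted positions of a vector in $\Gamma$ can be filled with new variables of range $[0,0]$. Up to positive scaling, we can therefore write the rows

$$\mu x+y\le c,\qquad -\nu x-y\le c,\qquad px+qy+rz\le c$$

on any distinct variables and for any $c$. Here $\mu,\nu>0$ and $p,q,r\ne0$ are constants. All auxiliary variables below are existential and quantified last, with ranges wide enough for the indicated values.

The rows

$$-\nu x-u\le0,\qquad -\nu y-v\le0,\qquad \mu u+v\le0$$

have a solution $(u,v)$ exactly when $\mu x+y\ge0$, and then $(u,v)=(-\nu x,-\nu y)$ is one. So the equation $y=-\mu x$ can be expressed. Applying the three-term row with $c=0$ to $(x,y,z)$ and to $-\mu(x,y,z)$ expresses $px+qy+rz=0$.

Setting one variable of this equation to zero expresses multiplication by $-p/q$, by $-q/r$, by $-r/p$, and by their inverses. The product of the three factors is $-1$. Hence we can multiply by $-1$, by $r/p$ and by $r/q$. The equation $p(rx/p)+q(ry/q)+rz=0$ then expresses $x+y+z=0$.

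With sums and negation available, take an instance from Theorem 6.2. Evaluate each left-hand side in a new variable $y$, and bound it by a row $\mu\cdot0+y\le c$. This proves hardness. Membership follows from Lemma 2.1.

Now let all entries in $\Gamma$ be $\pm1$, so that $\mu=\nu=1$ and $p,q,r\in\{\pm1\}$. Start again from the instance built in Theorem 6.2. In it, each column meets at most one row that is not a subdivision row. Pad every such row to three entries with new variables of range $[0,0]$, and negate variables so that its entries become $p,q,r$.

A subdivision row whose two entries now have the same sign is available. Any other subdivision row reads $x-x'\le0$. Replace it by

$$x+x''\le0,\qquad -x''-x'\le0,$$

where $x''$ is a new variable with the range of $-x$. Finally, pad all rows to members of $\Gamma$, using new variables of range $[0,0]$ for each row.

After the negations are undone, every column has at most one $+1$ and at most one $-1$. So the matrix is TUM. □

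## 8 Conclusion

With unrestricted alternation, total unimodularity does not lower the complexity of Quantified Linear Programming. The condition $\eta(A)\le1$ gives polynomial time. The constant $1$ cannot be raised, and the condition covers every tractable class QLP[$\Gamma$].

Two observations are in order:

1. Total unimodularity governs a single scenario. One further universal block can select among arbitrary $\{0,\pm1\}$-inequalities on the earlier variables (Lemma 6.2), which is why the property does not help in the full game.
2. Classes of larger index can still be tractable if their definition involves the quantifiers. QLP(1) and the scheduling programs of [GPS95] are examples.

We leave the following questions open:

1. What is the complexity of QLPs on incidence matrices of planar graphs, or of series-parallel graphs?
2. Does one natural tractable class contain both the programs of Theorem 6.1 and those of [GPS95]?
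3. What is the complexity when each row has at most one negative existential coefficient, and the universal coefficients are arbitrary? The proof of Lemma 7.2 shows that this case is `PSPACE`-hard.
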